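# How Large Can a Node Become under Distributed Discontinuous Coupling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of semipassive systems remain bounded when a componentwise sign coupling is added to the diffusive one. In this paper, we ask how large individual nodes can become as their number $N$ grows. We consider undirected networks of nodes in $\mathbb R^n$, $n\ge2$, that obey a common quadratic semipassivity inequality, normalized so that an isolated node approaches the unit ball. The inner coupling matrices determine a finite exponent $p$, equal to $2\sqrt n/(\sqrt n-1)$ for identity matrices, such that the mean $p$-th power of the node amplitudes is asymptotically at most one. This is the only constraint: every distribution satisfying it is approached on periodic solutions of fixed connected networks with time-varying affine nodes. For identity matrices, the resulting single-node bound $N^{(1-1/\sqrt n)/2}$ has the exact worst-case order if the graph may switch. For equilibria under the identity sign coupling alone, the exact worst-case order on fixed graphs is $N^{(n-2)/(3n-4)}$.

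## I. Introduction

Proofs of synchronization in networks of non-identical oscillators usually begin by showing that trajectories are bounded. The standard tool is semipassivity [1]: each node dissipates energy outside a ball, the coupling creates none, and so the total energy stays bounded.

This argument underlies results on practical synchronization [2], and was extended to directed graphs with a spanning tree in [3]. Coraggio, DeLellis and di Bernardo [4], building on [5], added a second coupling layer that exchanges the signs of the state differences. They proved that semipassivity still gives boundedness [4, Proposition 7], and used this to obtain exact synchronization at large gains.

These boundedness estimates concern the stacked state. For a single node they give nothing better than order $\sqrt N$, as if that node could collect the energy of the whole network. Under diffusive coupling through the identity matrix, a maximum principle rules this out. Other sufficient conditions for size-independent bounds are studied under the name of scalability [6], [7]. However, the sign of a vector is generally not parallel to it, so a discontinuous edge can pass energy from a smaller node to a larger one. To our knowledge, how far such transfers can go has not been studied.

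We study this question for $n\ge2$ under a common quadratic semipassivity inequality, and obtain three results.

- There is an explicit critical exponent $p$ such that the closure of the set of long-run amplitude distributions consists exactly of those whose $p$-th moment is at most one. In particular, the worst-case fraction of nodes with amplitude at least $R\ge1$ is exactly $R^{-p}$.
- For the identity sign coupling alone, the largest amplitude at an equilibrium has worst-case order exactly $N^{(n-2)/(3n-4)}$.
- For identity inner coupling matrices, the order $\sqrt N$ improves to $N^{(1-1/\sqrt n)/2}$ along all solutions. This order is attained on switching graphs, and on fixed graphs when $n=4$. With time-varying nodes, polynomial growth already occurs on a fixed path.

The lower bounds are worst-case statements, in which the node dynamics and the gains depend on $N$.

The closest precedent for our moment bound is the $L^p$-dissipativity criterion of Cialdea and Maz'ya for linear elliptic systems [8]. Proving sharpness by repeated splitting along a martingale is an idea of Burkholder [9], also used in convex integration [10]. Here, the splittings have to be carried out by the edges of a network.

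## II. Problem description and preliminaries

We consider the network of [4],
$$\dot x_i=f_i(x_i;t)+u_i,\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N,\tag{1}$$
$$u_i=c\sum_{j\in\mathcal N_i}\Gamma(x_j-x_i)+c_{\rm d}\sum_{j\in\mathcal N_i^{\rm d}}\Gamma_{\rm d}\,\mathrm{sign}(x_j-x_i),\tag{2}$$
where $\mathcal N_i$ and $\mathcal N_i^{\rm d}$ are the neighbours of $i$ in two undirected unweighted graphs $\mathcal G$ and $\mathcal G_{\rm d}$. The graphs are fixed unless stated otherwise. Each $f_i$ is continuous in $x_i$, measurable in $t$ and locally bounded. Throughout, $n\ge2$, and the Euclidean norm $\|x_i\|$ is called the *amplitude* of node $i$.

Let $\mathrm{Sign}(z)$ be the set of $s\in[-1,1]^n$ with $s_kz_k=|z_k|$ for all $k$. Solutions are meant in the sense of Filippov, that is, $\mathrm{sign}(x_j-x_i)$ is replaced by measurable selections
$$s_{ij}=-s_{ji}\in\mathrm{Sign}(x_j-x_i).$$
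This description is exact: the sign terms come from the gradient of the convex function $\sum_{\text{edges}}\|x_i-x_j\|_1$, and the Filippov set of that gradient is the subdifferential.

*Objective.* We seek the sharp long-run bounds on the amplitudes that hold for all graphs, gains and node dynamics in the following class.

**Definition 1 (Admissible network).** Network (1)-(2) is *admissible* if

(a) $c,c_{\rm d}\ge0$, $\mathrm{sym}(\Gamma)\ge0$, $\Gamma_{\rm d}\ne0$, and
$$\mu_\infty^-(\Gamma_{\rm d})\triangleq\min_k\Big((\Gamma_{\rm d})_{kk}-\sum_{l\ne k}|(\Gamma_{\rm d})_{kl}|\Big)\ge0;$$

(b) there exists $\lambda>0$ such that, for all $i$, $x$ and $t$,
$$x^{\mathsf T}f_i(x;t)\le\lambda(1-\|x\|^2).\tag{3}$$

Apart from $\Gamma_{\rm d}\neq0$, (a) is the coupling hypothesis of [4, Proposition 7]. Condition (b) is strong strict semipassivity with storage function $\|x\|^2/2$ and a quadratic stability component. After rescaling $x$, it covers all stability components with a common lower bound $\lambda(\|x\|^2-\rho^2)$, including those of the van der Pol example in [4].

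*Preliminary definitions and lemmas.* All our lower bounds use nodes of the following kind.

**Definition 2 (Damped affine node).** A node is *damped affine* if $f_i(x;t)=A_i(t)x+b_i(t)$, with $A_i,b_i$ bounded and measurable, $\mathrm{sym}(A_i)\le-I$ and $\|b_i\|\le1$.

Such nodes satisfy (3) with $\lambda=1/2$. If $\Gamma_{\rm d}$ is diagonal, both coupling laws are monotone. The distance between two solutions of a damped affine network then decays at least like $e^{-t}$, so every solution we construct is globally attracting.

If $x\ne0$ and $x^{\mathsf T}v\le-\|x\|^2$, the matrix
$$A(x,v)\triangleq\frac{vx^{\mathsf T}-xv^{\mathsf T}+(x^{\mathsf T}v)I}{\|x\|^2}\tag{4}$$
satisfies $A(x,v)x=v$ and $\mathrm{sym}(A(x,v))\le-I$.

**Definition 3 (Critical exponent).** The *alignment* $\kappa$ and the *critical exponent* $p$ of $(\Gamma,\Gamma_{\rm d})$ are
$$\kappa\triangleq\inf\frac{z^{\mathsf T}F}{\|z\|\,\|F\|},\qquad p\triangleq\frac2{1-\kappa},$$
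where the infimum is over $z\ne0$ and nonzero $F\in\{\Gamma z\}\cup\Gamma_{\rm d}\mathrm{Sign}(z)$.

**Lemma 4.** *Under Definition 1(a), the infimum restricted to $F\in\Gamma_{\rm d}\mathrm{Sign}(z)$ equals*
$$\kappa_{\rm d}\triangleq\min_{s\in\{\pm1\}^n,\ \Gamma_{\rm d}s\ne0}\ \min_k\frac{s_k(\Gamma_{\rm d}s)_k}{\|\Gamma_{\rm d}s\|}.$$
*Moreover, $2\le p\le2\sqrt n/(\sqrt n-1)$, with equality on the right if $\Gamma=\Gamma_{\rm d}=I$.*

*Proof.* Let $e_k$ denote the coordinate vectors. Since $s\in\mathrm{Sign}(s_ke_k)$, the restricted infimum is at most $\kappa_{\rm d}$. Also, $s_k(\Gamma_{\rm d}s)_k\ge\mu_\infty^-(\Gamma_{\rm d})\ge0$, so $\kappa_{\rm d}\ge0$. For a vertex $s$ of $\mathrm{Sign}(z)$,
$$z^{\mathsf T}\Gamma_{\rm d}s=\sum_k|z_k|\,s_k(\Gamma_{\rm d}s)_k\ge\kappa_{\rm d}\|z\|\,\|\Gamma_{\rm d}s\|,$$
and the resulting inequality passes to convex combinations by the triangle inequality.

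Every unit vector has a component of modulus at most $1/\sqrt n$. Hence $\kappa_{\rm d}\le1/\sqrt n$, with equality for $\Gamma_{\rm d}=I$. Finally, the ratios with $F=\Gamma z$ are non-negative, and equal one for $\Gamma=I$. ∎

## III. Boundedness of the critical moment

In this Section, we prove a bound that is independent of the graphs, the gains and the size of the network. Section IV shows that it cannot be improved.

**Proposition 5.** *Consider an admissible network, and let $V\triangleq\frac1N\sum_i\|x_i\|^p$. Along every solution,*
$$V(t)\le1+(V(0)-1)e^{-2\lambda t}.$$
*In particular, $\limsup_{t\to\infty}\|x_i(t)\|\le N^{1/p}$ for all $i$. The same holds if the graphs switch.*

*Proof.* The function $\psi(x)=\|x\|^p/p$ is $C^2$. For $x\ne0$ and $v=x/\|x\|$,
$$\nabla^2\psi(x)=\|x\|^{p-2}\big(I+(p-2)vv^{\mathsf T}\big).$$
Let $F\in\{\Gamma z\}\cup\Gamma_{\rm d}\mathrm{Sign}(z)$. The least eigenvalue of $\mathrm{sym}(zF^{\mathsf T})$ is $\frac12(z^{\mathsf T}F-\|z\|\|F\|)$, so
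$$z^{\mathsf T}F+(p-2)(v^{\mathsf T}z)(v^{\mathsf T}F)\ge\frac p2\big(z^{\mathsf T}F-\kappa\|z\|\|F\|\big)\ge0.$$
Taking $z=x_j-x_i$ and integrating along the segment from $x_i$ to $x_j$, we get
$$(\nabla\psi(x_i)-\nabla\psi(x_j))^{\mathsf T}F\le0.$$
Summing over the edges of both layers gives $\sum_i\nabla\psi(x_i)^{\mathsf T}u_i\le0$. By (3) and Young's inequality $pr^{p-2}\le(p-2)r^p+2$,
$$\dot V\le\frac{p\lambda}N\sum_i\big(\|x_i\|^{p-2}-\|x_i\|^p\big)\le2\lambda(1-V)$$
almost everywhere, and the claim follows. ∎

**Remark 6.** Suppose that $\Gamma=I$, and that either $c_{\rm d}=0$ or $\Gamma_{\rm d}\mathrm{sign}(z)$ is replaced by $z/\|z\|$. Then the proof works for every exponent $p\geq2$, and all nodes approach the unit ball. The growth found below is therefore caused by taking signs componentwise.

## IV. Asymptotic distribution of the amplitudes

Before stating the main result, we describe how our examples are built. We choose one layer as the *driving layer*, and write $\Phi(z)=\{\Gamma z\}$ or $\Phi(z)=\Gamma_{\rm d}\mathrm{Sign}(z)$ accordingly. This map is odd and positively homogeneous, of degree $d=1$ or $d=0$ respectively, and $0\in\Phi(0)$.

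**Definition 7 (Manoeuvre).** A *manoeuvre* with *margin* $\eta\ge0$ on a graph consists of Lipschitz curves $\xi_i:[0,T]\to\mathbb R^n\setminus\{0\}$ and measurable edge forces $F_{ij}=-F_{ji}\in\Phi(\xi_j-\xi_i)$ such that, for all $i$ and almost all $t$,
$$\xi_i^{\mathsf T}\Big(\dot\xi_i-\sum_jF_{ij}\Big)\le-\eta.\tag{5}$$
For $r,r'\in\mathbb R^N_{>0}$, we write $r\leadsto r'$ if, for every $\gamma\in(0,1)$, some manoeuvre has initial amplitudes at most $r$ and final amplitudes at least $\gamma r'$, componentwise.

Condition (5) says that no node gains more energy than its edges supply. Three facts are proved in the Appendix:

- manoeuvres can be rescaled and composed (Lemma 13);
- they can be turned into periodic solutions of damped affine networks (Lemma 14);
- one edge can separate two equal amplitudes while almost conserving the sum of their $p$-th powers (Lemma 15).

A *limit distribution* of a network is a measure $\frac1N\sum_i\delta_{\|x_i\|}$, where $(x_1,\dots,x_N)$ is an $\omega$-limit point of a solution.

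**Theorem 8.** *Fix $n\ge2$ and matrices $\Gamma,\Gamma_{\rm d}$ as in Definition 1(a), and consider all admissible networks with these matrices. Then*

*(i) a probability measure $\nu$ on $[0,\infty)$ is a weak limit of limit distributions if and only if $\int r^p\,\mathrm d\nu\le1$;*

*(ii) for every $R\ge1$,*
$$\sup\ \limsup_{t\to\infty}\frac{\#\{i:\|x_i(t)\|\ge R\}}N=R^{-p},$$
*the supremum being over the networks and their solutions;*

*(iii) both statements remain true if one allows only periodic solutions of networks with periodic damped affine nodes, $c,c_{\rm d}>0$, and a fixed connected graph $\mathcal G=\mathcal G_{\rm d}$.*

*Proof.* Necessity in (i) follows from Proposition 5 and the lower semicontinuity of $\int r^p\,\mathrm d\nu$. We prove sufficiency within the class in (iii).

*Step 1: reduction.* The set of weak limits is closed. We may thus assume that $\nu$ has compact support in $(0,\infty)$ and that $\int r^p\,\mathrm d\nu<1$.

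By Definition 3, we can choose the driving layer, a unit vector $z$ and a nonzero $F\in\Phi(z)$ such that $z^{\mathsf T}F=(1-2/p')\|F\|$, with $p'\ge p$ so close to $p$ that $\int r^{p'}\mathrm d\nu<1$. We call $\|x_i\|^{p'}$ the *level* of node $i$.

Let $Y$ have the law of $r^{p'}$ under $\nu$. By a further approximation, we may assume that $Y$ takes finitely many rational values $0<y_1<\dots<y_L$, with positive rational probabilities, and that $\mathbb EY<1$.

*Step 2: a random walk of levels.* We use the discrete Azéma–Yor embedding [11]. Put $\bar y_l=\mathbb E[Y\mid Y\ge y_l]$, and choose a small $h>0$ such that all $y_l$ and $\bar y_l$ lie in $h\mathbb Z$. Let $\omega_1,\omega_2,\dots$ be independent fair signs.

The walk $Y_k$ starts at $\bar y_1$ and has steps $h\omega_k$. In round $l<L$ it starts from $\bar y_l$, and runs until it reaches either $y_l$, where it stops forever, or $\bar y_{l+1}$, where the next round begins. It also stops at $\bar y_L=y_L$.

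By the gambler's ruin formula, round $l$ ends at $y_l$ with probability $\mathbb P(Y=y_l\mid Y\ge y_l)$. Hence the final value has the law of $Y$. The walk stays in $[y_1,y_L]$, and by optional stopping its expected number of steps is $\mathrm{Var}(Y)/h^2$.

With $C$ from Lemma 15, define
$$K=\lceil h^{-5/2}\rceil,\qquad a_k=Y_k-(1+4C/y_1^2)\,kh^3,\quad 0\le k\le K.$$
As $h\to0$, the walk stops by time $K$ with probability tending to one, and $Kh^3\to0$. Thus $a_k\ge y_1/2$ for small $h$, and the law of $a_K^{1/p'}$ tends to $\nu$.

*Step 3: one step of the walk.* Fix $1\le k\le K$. Consider the auxiliary graph on $\{\pm1\}^k$ that matches $(\omega_1,\dots,\omega_{k-1},+1)$ with $(\omega_1,\dots,\omega_{k-1},-1)$.

If the walk has stopped by time $k-1$, let the corresponding pair rest at a common point of level $a_{k-1}$, with zero force. Otherwise, let it follow the curves of Lemma 15 with $a=a_{k-1}$. In both cases, the levels tend to $a_{k-1}$ as $t\to-\infty$, and strictly exceed $a_k$ at $t=0$.

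Restrict these curves to a long common interval $[-T,0]$, and apply Lemma 13(i)-(ii). We obtain a manoeuvre with margin $\eta_k>0$, initial levels at most $a_{k-1}$, and final levels at least $a_k$.

*Step 4: one fixed graph for all the steps.* Let $\mathcal G$ be the Cartesian product of $K$ complete bipartite graphs, the $k$-th having two sides of size $m_k$. It is connected. Each vertex has a type $\omega\in\{\pm1\}^K$, recording its side in each factor, and all types are equally frequent. Each vertex has $m_k$ edges in factor $k$, and these change only the $k$-th entry of its type.

In stage $k$, let a vertex of type $\omega$ follow the curve of $(\omega_1,\dots,\omega_k)$ from Step 3, at $m_k$ times the original speed. We assign the forces as follows.

- Each edge in factor $k$ carries the force of the corresponding auxiliary edge. Together with the velocity, these edges contribute at most $-m_k\eta_k$ to the left-hand side of (5).
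- Edges in later factors join equal states, and carry zero force.
- Edges in earlier factors carry any allowed force. They contribute at most $C_k(m_1+\dots+m_{k-1})$, where $C_k$ depends only on $\Phi$ and the curves of Step 3.

Choosing $m_1,m_2,\dots$ successively large enough makes every stage a manoeuvre on $\mathcal G$. By transitivity, $\mathbf 1\leadsto r$, where $r_i=a_K(\omega)^{1/p'}$ for a vertex of type $\omega$. Lemma 14 gives a periodic solution passing through the amplitudes $\gamma r$, for any $\gamma\in(0,1)$. Letting $\gamma\to1$ and $h\to0$ proves (i) within the class in (iii).

The upper bound in (ii) follows from Proposition 5 and Markov's inequality. For the lower bound, apply the construction to $\nu=S^{-p}\delta_S+(1-S^{-p})\delta_0$ with $S>R$, and let $S\downarrow R$. ∎

**Remark 9.** By (ii), no moment of order higher than $p$ is bounded uniformly over admissible networks. Since $p$ is always finite, no choice of $\Gamma_{\rm d}$ in Definition 1 gives a single-node bound independent of $N$. By Lemma 4, identity matrices give the largest critical exponent.

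## V. Amplitude of a single node

The graphs used in Theorem 8 are very large, so they say little about the growth rate in $N$. We now study that rate, beginning with equilibria. Here, $C_n$ denotes positive constants depending only on $n$, and the constants implicit in $O(\cdot)$ and $\asymp$ also depend only on $n$.

**Theorem 10.** *Let $R_N$ be the supremum of $\max_i\|x_i\|$ over the constant solutions of admissible networks with $N$ nodes, $c=0$ and $\Gamma_{\rm d}=I$. Then*

*(i) if $n=2$, we have $1\le R_N\le\sqrt2$;*

*(ii) if $n\ge3$, we have*
$$C_n^{-1}N^{\frac{n-2}{3n-4}}\le R_N\le C_nN^{\frac{n-2}{3n-4}}.$$

*The lower bounds are attained at globally exponentially stable equilibria of time-invariant damped affine networks, on connected graphs of degree at most $C_n$.*

*Proof. Upper bounds.* Take $q>1$ with $(n-2)q\le n$, and define the $C^1$ map $H(x)=\|x\|_q^q\,x$. In the next display, $x_k$ denotes a component of $x$. Young's inequality gives
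$$\begin{aligned}
\sum_{l\ne k}|\partial_kH_l|&=\sum_{l\ne k}q|x_k|^{q-1}|x_l|\\
&\le\|x\|_q^q+\big((n-1)(q-1)-1\big)|x_k|^q\\
&\le\|x\|_q^q+q|x_k|^q=\partial_kH_k .
\end{aligned}$$
Therefore, for $s\in\mathrm{Sign}(z)$,
$$s^{\mathsf T}DH(x)\,z\ge\sum_k|z_k|\Big(\partial_kH_k-\sum_{l\ne k}|\partial_kH_l|\Big)\ge0.$$
Integrating along each edge, as in Proposition 5, yields $\sum_iH(x_i)^{\mathsf T}u_i\le0$.

On a constant solution, $u_i=-f_i$, so (3) gives $x_i^{\mathsf T}u_i\ge\lambda(\|x_i\|^2-1)$. Hence
$$\sum_i\|x_i\|_q^q\,(\|x_i\|^2-1)\le0.$$
Every term is at least $-n$, and so every term is at most $nN$.

If $n=2$, we may let $q\to\infty$, which forces $\|x_i\|_\infty\le1$. If $n\ge3$, we take $q=n/(n-2)$ and obtain $\|x_i\|\le C_nN^{1/(q+2)}$, where $q+2=(3n-4)/(n-2)$.

*Lower bounds.* Identical nodes $f_i=-x+e_1$ on a path give $R_N\ge1$. It remains to treat $n\ge3$ and large $N$. Let $q=n/(n-2)$. Reading the indices of the coordinate vectors modulo $n$, define
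$$y_k=\sum_{j=k}^{k+n-1}j^{-2}e_j,\qquad s_k=\mathbf 1-2e_k.$$
The vector $y_{k+1}-y_k$ is a negative multiple of $e_k$, so $s_k\in\mathrm{Sign}(y_{k+1}-y_k)$. Set $P_k=y_k^{\mathsf T}s_k$ and $P_k'=y_k^{\mathsf T}s_{k-1}$. Then
$$P_k=(n-2)k^{-2}+O(k^{-3}),\qquad P_k'-P_k=2k^{-2}-2(k+n-1)^{-2}>0.$$
Fix $k_0\ge2$ such that $P_k>0$ for $k\ge k_0$. Since $\|y_k\|^2=O(k^{-4})$,
$$D_k\triangleq\frac{P_k'+\|y_k\|^2}{P_k}=1+\frac{2q+2}k+O(k^{-2}).$$
Let $W_{k_0}=1$ and $W_{k+1}=\lceil D_kW_k\rceil$. The products $\Pi_k=\prod_{j=k_0}^{k-1}D_j$ satisfy $\Pi_k\asymp k^{2q+2}$, and
$$W_{k+1}/\Pi_{k+1}\le W_k/\Pi_k+1/\Pi_{k+1}.$$
Thus $W_k=O(k^{2q+2})$.

Given $K>k_0$, put $c_{\rm d}=1/(2\|y_K\|)\asymp K^2$. The graph has generations $k=k_0,\dots,K$. Generation $k$ is a path of $W_k$ nodes, all placed at $c_{\rm d}y_k$.

For $k<K$, let $\bar D_k=W_{k+1}/W_k$ and $\epsilon_j=\lceil j\bar D_k\rceil-j\bar D_k\in[0,1)$, so that $\epsilon_0=\epsilon_{W_k}=0$. Join the $j$-th node of generation $k$ to $\bar D_k+\epsilon_j-\epsilon_{j-1}$ children in generation $k+1$, each child having one parent.

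Let each child exert $c_{\rm d}s_k$ on its parent, and let the $j$-th node exert $c_{\rm d}\epsilon_js_k$ on the $(j+1)$-th. These are valid Filippov selections. Every node of generation $k$ then has input $u_i=c_{\rm d}(\bar D_ks_k-s_{k-1})$, the last term being absent at the root. In either case,
$$x_i^{\mathsf T}u_i\ge c_{\rm d}^2(D_kP_k-P_k')=\|x_i\|^2.$$
By (4), the node is at rest if $A_i=A(x_i,-u_i)$ and $b_i=0$.

Finally, extend each node of generation $K$ to a pendant path of $T=\lceil2\sqrt n\,c_{\rm d}\rceil$ nodes in the same state. Interpolating the edge forces linearly along that path shares the parent's force equally, so that $u_i=-c_{\rm d}s_{K-1}/T$. Here $\|x_i\|=1/2$ and $\|u_i\|\le1/2$. These nodes are therefore damped affine and at rest if $A_i=-I$ and $b_i=x_i-u_i$.

The graph is connected, has bounded degree and has $O(K^{2q+4})$ nodes. The root has amplitude $c_{\rm d}\|y_{k_0}\|\asymp K^2$. Given a large $N$, choose $K\asymp N^{1/(2q+4)}$ so that at most $N$ nodes are used, and lengthen one pendant path to reach $N$. Global exponential stability was noted after Definition 2. ∎

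For $n=4$, the exponent in Theorem 10 is $1/4=1/p$, so these equilibria attain the order in Proposition 5. In the other dimensions, time-varying networks can produce larger amplitudes.

**Theorem 11.** *Let $\Gamma=\Gamma_{\rm d}=I$. For every $N$, there exist networks of $N$ periodic damped affine nodes, with $c,c_{\rm d}>0$, such that*

*(i) $\mathcal G_{\rm d}$ switches periodically, and every solution satisfies*
$$\limsup_{t\to\infty}\max_i\|x_i(t)\|\ge C_n^{-1}N^{(1-1/\sqrt n)/2};$$

*and there exist others such that*

*(ii) $\mathcal G=\mathcal G_{\rm d}$ is a fixed path, and every solution satisfies*
$$\limsup_{t\to\infty}\|x_1(t)\|\ge C_n^{-1}N^{\beta_n},\qquad\beta_n\triangleq\frac12\log_n\frac{(n+3)^2}{8(n+1)}>0.$$

*Proof.* We use the discontinuous layer as the driving layer. By Lemma 14 and global attractivity, it suffices to show that $\mathbf 1\leadsto r$ for some $r$ with a component of the stated order.

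(i) Lemma 15 holds with $p'=p$, by taking $z=e_1$ and $F=\mathbf 1$. As the graph may switch, the Lemma can be applied to any pair of nodes while the others are isolated and at rest.

Suppose that $M\ge M_0$ nodes have a common level $\|x_i\|^p=a$, where $M_0$ is a large constant. Put $Q=\lfloor M^{1/5}\rfloor$, $h=Q^{-4}$, $J=Q^4-2Q^3$, and
$$\ell_j=1+jh-Q^3h^3j^2,\qquad|j|\le J.$$
Then $\ell_j\ge1/Q$ and $\ell_J\ge2-3/Q$. For $|j|<J$,
$$\ell_{j\pm1}=\ell_j\pm h_j-Q^3h^3,\qquad h_j=h-2jQ^3h^3\in(0,2h).$$
For $M_0$ large we have $Q\ge12$, $h_j\le h_0\ell_j$, and $Ch_j^3/\ell_j^2\le8CQ^2h^3\le Q^3h^3$. So Lemma 15 moves two nodes of level $a\ell_j$ to the levels $a\ell_{j-1}$ and $a\ell_{j+1}$, in the sense of $\leadsto$. This is the chip-firing move of [12].

Start all $M$ nodes at index $0$, and repeat the move for as long as possible. The process ends, because the sum of the squared indices is bounded and increases by two at each move. At the end, each interior index holds at most one node, and the indices still sum to zero. The numbers $M_\pm$ of nodes at $\pm J$ therefore satisfy
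$$M_++M_-\ge M-2J,\qquad M_+-M_-\ge-J/2.$$
Since $J\le M/Q$, we can retain $M'=\lceil\frac M2(1-4/Q)\rceil\le M/2$ nodes of level $a'=a\ell_J$, and
$$M'a'\ge(1-6/Q)\,Ma.$$
Iterate from $M=N$ and $a=1$ until $M<M_0$. Since $M$ at least halves in each round, $\sum1/Q$ is bounded independently of $N$. Thus the final level is at least $N/C_n$, which proves (i).

(ii) Let $k=\sqrt{n-1}$, $w=(0,1,\dots,1)^{\mathsf T}/k$ and $B=1+k^2/4$. Suppose that the first $nm$ nodes have a common amplitude, which we scale to one. Place the nodes in three blocks:

- nodes $1,\dots,m$ at $\alpha e_1+\zeta w$;
- nodes $m+1,\dots,nm$ at $\zeta w$;
- any remaining nodes at rest at $\epsilon w$, with $\epsilon>0$ below their current amplitudes and below all values of $\zeta$ used.

Let
$$\dot\zeta=-\frac2{km},\qquad\alpha=\sqrt{B(1-\zeta^2)},$$
starting from a value $\zeta<1$ arbitrarily close to one.

Let node $m+1$ exert $kw-e_1$ on node $m$, and let node $nm+1$, if present, exert $-kw$ on node $nm$. Both selections are valid. Inside each of the first two blocks, interpolate the edge forces linearly, so that its nodes share the net force equally. Inside the third block, use zero forces.

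The third block receives non-negative power. Each node of the second block receives at least $-2k\zeta/(k^2m)=\zeta\dot\zeta$. So (5) holds for both. In the first block,
$$\xi_i^{\mathsf T}\dot\xi_i=(1-B)\zeta\dot\zeta=\frac{k\zeta}{2m},\qquad\xi_i^{\mathsf T}\sum_jF_{ij}=\frac{k\zeta-\alpha}m.$$
Hence (5) holds until $\alpha=k\zeta/2$. At that time $\zeta^2=4B/(4B+k^2)$, and the first $m$ nodes have squared amplitude
$$B\zeta^2=\frac{(n+3)^2}{8(n+1)}=n^{2\beta_n}>1.$$
Apply this with $m=n^{K-1},\dots,n,1$, where $K=\lfloor\log_nN\rfloor$. Node 1 reaches amplitude $n^{K\beta_n}\ge(N/n)^{\beta_n}$, in the sense of $\leadsto$. ∎

**Remark 12.** As $n\to\infty$, $\beta_n\to1/2$. Thus $1/2$ is the best exponent valid in all dimensions, even on a path, although for identity matrices it can be improved in each given dimension. For non-constant solutions on fixed graphs, we have determined the exact single-node exponent only when $n=4$. Otherwise, it lies between $\max\{\beta_n,(n-2)/(3n-4)\}$ and $(1-1/\sqrt n)/2$.

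## VI. Numerical example

The table lists the exponents for identity inner coupling matrices.

| $n$ | Critical moment $p$ | Upper bound $1/p$ | Equilibria, $c=0$ | Path, lower bound $\beta_n$ |
|---|---|---|---|---|
| 2 | 6.83 | 0.146 | 0 | 0.029 |
| 3 | 4.73 | 0.211 | 0.200 | 0.054 |
| 4 | 4 | 0.250 | 0.250 | 0.073 |
| 9 | 3 | 0.333 | 0.304 | 0.134 |
| 100 | 2.22 | 0.450 | 0.331 | 0.280 |

A simplified version of the construction in Theorem 10 can be checked by hand. Take $n=3$, $c=0$, $\Gamma_{\rm d}=I$, $c_{\rm d}=42$, and a ternary tree of height 10. Place the nodes of height $k$ at $\theta_k=(5/4)^k/72$ times the $k$-fold left cyclic shift of $(25,20,16)$. A parent and its child then differ in one coordinate only.

Select $+1$ in the other two coordinates of the force on the parent. An internal node receives power $11c_{\rm d}\theta_k$ from each child, and gives $29c_{\rm d}\theta_k$ to its parent if it has one. Thus
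$$x_i^{\mathsf T}u_i\ge4c_{\rm d}\theta_k\ge1281\,\theta_k^2=\|x_i\|^2\qquad(k\le10),$$
and (4) applies. Each leaf is extended to a path of 146 nodes, as in the proof.

The network has $N=8\,650\,678$ time-invariant damped affine nodes, each of which would settle in the unit ball if isolated. At the globally stable equilibrium, the root has amplitude $4.63$. Proposition 5 gives the bound $29.2$, whereas $\sqrt N\approx2941$.

## VII. Conclusions

Under a common quadratic semipassivity inequality, componentwise sign coupling can concentrate the energy of a network in a few nodes. The worst angle between a state difference and the resulting force determines one moment inequality, which describes the closure of the possible long-run amplitude distributions. For identity inner coupling matrices, we also found the exact worst-case growth of the largest amplitude on switching graphs, and at equilibria of the discontinuous layer alone. The exact growth along non-constant solutions on fixed graphs remains open for $n\ne4$.

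## Appendix

Lemmas 13 and 14 also hold, with the same proofs, when the driving graph may switch finitely many times during a manoeuvre. The graph in Lemma 14 then switches periodically.

**Lemma 13.** *Fix the driving layer and its graph.*

*(i) If $\xi(t)$ is a manoeuvre and $\gamma>0$, then so is $\gamma\xi(\gamma^{d-1}t)$.*

*(ii) Every manoeuvre can be replaced by one with positive margin, the same initial point and an arbitrarily close final point.*

*(iii) If $0<\|x_i'\|<\|x_i\|$ for all $i$, a manoeuvre with positive margin leads from $(x_i)$ to $(x_i')$.*

*(iv) The relation $\leadsto$ is transitive.*

*Proof.* For (i), multiply the forces by $\gamma^d$.

For (ii), use the curves $e^{-\epsilon\tau}\xi_i(\tau)$ and the forces $e^{-\epsilon d\tau}F_{ij}(\tau)$, where $\dot\tau=e^{-\epsilon(d-1)\tau}$, $\tau$ runs over $[0,T]$, and $\epsilon>0$ is small. The left-hand side of (5) is then at most $-\epsilon e^{-\epsilon(d+1)\tau}\|\xi_i(\tau)\|^2$.

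For (iii), the unit sphere is connected because $n\ge2$. So $x_i$ can be joined to $x_i'$ by a smooth curve whose norm decreases linearly. The forces along these curves are bounded, and traversing the curves fast enough gives a positive margin.

For (iv), let $r\leadsto r'$ and $r'\leadsto r''$, and take the two manoeuvres corresponding to $\gamma$. Scale the second by $\gamma^2$, and join it to the first using (iii). The final amplitudes are at least $\gamma^3r''$. ∎

**Lemma 14.** *Suppose that $\mathbf 1\leadsto r$ and $\gamma\in(0,1)$, and let the other layer have any fixed graph. Then there exist positive gains and periodic damped affine nodes such that (1)-(2) has a periodic solution passing through a point with amplitudes $\gamma r$.*

*Proof.* Fix $\theta\in(\gamma,1)$ and $0<\theta'<\min\{\theta,\gamma\min_ir_i\}$. By Lemma 13(i)-(ii), some manoeuvre with positive margin has initial amplitudes below $\theta$ and final amplitudes above $\gamma r$. By Lemma 13(iii), we can extend it to a manoeuvre $\xi$, with margin $\eta>0$, that starts with all nodes at $\theta e_1$, passes through the amplitudes $\gamma r$, and ends with all nodes at $\theta'e_1$.

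Give gain $g$ to the driving layer and gain one to the other. Set $x_i(t)=\xi_i(gt)$, and let $u_i$ be the input obtained from the forces $F_{ij}(gt)$ and any measurable selection in the other layer. The contribution of that layer is bounded independently of $g$. Hence $v_i=\dot x_i-u_i$ satisfies
$$x_i^{\mathsf T}v_i\le-g\eta+O(1)\le-\|x_i\|^2$$
for large $g$. On this time interval, take $A_i=A(x_i,v_i)$ from (4) and $b_i=0$.

Next, take $A_i=-I$ and $b_i=e_1$ for a time $\log\frac{1-\theta'}{1-\theta}$. All nodes return together to $\theta e_1$, with zero coupling forces. Repeating the two phases proves the Lemma. ∎

**Lemma 15.** *Let $z$ be a unit vector and let $0\ne F\in\Phi(z)$ satisfy $z^{\mathsf T}F=(1-2/p')\|F\|$, with $2\le p'<\infty$. Then there exist $C,h_0>0$ with the following property. For all $a>0$ and $0<h\le h_0a$, there are curves $\xi_\pm$ on $(-\infty,0]$ that form a manoeuvre on a single edge over every interval $[-T,0]$, and satisfy*
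$$\lim_{t\to-\infty}\|\xi_\pm(t)\|^{p'}=a,\qquad\|\xi_\pm(0)\|^{p'}\ge a\pm h-C\frac{h^3}{a^2}.$$

*Proof.* By Lemma 13(i), we may take $a=1$. Put
$$\kappa'=1-\frac2{p'},\qquad\sigma=\frac1{\sqrt{p'}},\qquad w=\frac F{\|F\|},\qquad v=\frac{z-w}{\|z-w\|}.$$
Then $z^{\mathsf T}w=\kappa'$, $v^{\mathsf T}z=\sigma$ and $v^{\mathsf T}w=-\sigma$. Let $\xi_\pm=\rho v\pm\delta z$, where
$$\frac{\mathrm d}{\mathrm d\tau}(\rho^2+\delta^2)=-2\kappa'\delta,\qquad\frac{\mathrm d}{\mathrm d\tau}(\rho\delta)=\rho,\qquad\rho(0)=1,\quad\delta(0)=0.$$
Near $(1,0)$ this is a regular analytic system, and $\rho=1+O(\tau^2)$, $\delta=\tau+O(\tau^3)$. Since $\|\xi_\pm\|^2=\rho^2+\delta^2\pm2\sigma\rho\delta$,
$$\xi_\pm^{\mathsf T}\frac{\mathrm d\xi_\pm}{\mathrm d\tau}=-\kappa'\delta\pm\sigma\rho=\mp\xi_\pm^{\mathsf T}w.\tag{6}$$

For small $\tau>0$, we have $\xi_+-\xi_-=2\delta z$ with $\delta>0$. The edge may therefore exert the force $\mp(2\delta)^dF$ on $\xi_\pm$. With the time change $\dot\tau=(2\delta)^d\|F\|$, equation (6) becomes (5) with equality and $\eta=0$.

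Integrating (6) gives $\|\xi_\pm\|^2=1\pm2\sigma\tau-\kappa'\tau^2+O(\tau^3)$. Hence
$$\|\xi_\pm\|^{p'}=1\pm\sqrt{p'}\,\tau+\Big(\frac{p'}2-1-\frac{p'\kappa'}2\Big)\tau^2+O(\tau^3),$$
and the coefficient of $\tau^2$ vanishes. Choosing $\tau=h/\sqrt{p'}$ at $t=0$ gives the stated final levels.

Backward in time, $\tau$ decreases to zero. This happens asymptotically if $d=1$, and in finite time if $d=0$. In the latter case, both nodes rest at $v$ with zero force at all earlier times. ∎
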